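# Posterior unimodality and graph selection consistency for high-dimensional Bayesian DAG models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian directed acyclic graph (DAG) models describe dependence among ordered variables through zeros in the Cholesky factor of the precision matrix. Cao, Khare and Ghosh showed that, under a DAG-Wishart prior with independent edge indicators, the true graph is asymptotically the global posterior mode. We determine when it is the *only local mode* among all graphs compatible with the ordering, with no bound on their degrees or numbers of edges. Let the sample size $n$ and dimension $p$ satisfy $n\le p$ and $\log p=o(n)$. For prior scale matrices $\tau I$ with $1\le\tau\le n$, a signal of order $\{\log p/(n\log(n/\log p))\}^{1/3}$ is sufficient for a consistent unimodal posterior. It is also necessary when $p$ exceeds a fixed power of $n$. Above this threshold, the single-edge Gibbs sampler converges from every initial graph in $O(\log p)$ sweeps, which is optimal. Strong selection consistency alone holds down to the optimal signal size $\sqrt{\log p/n}$. If the prior scale is allowed to grow with the number of parents, unimodality and rapid convergence hold at that signal size as well.

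## 1. Introduction

When variables outnumber observations, their dependence can be learned only under structural assumptions. For variables with a natural order, a common assumption is that each variable depends directly on few of its predecessors. For Gaussian data this means that the Cholesky factor of the precision matrix is sparse. Its sparsity pattern is a directed acyclic graph (DAG), and the problem considered here is to recover this graph from $n$ observations of $p$ variables.

Frequentist methods usually regress each variable on its predecessors, with a penalty or by subset search [9, 15]. A Bayesian alternative is provided by the conjugate DAG-Wishart priors of Ben-David et al. [3]. Combined with independent edge indicators, they give every graph an explicit posterior score. Cao, Khare and Ghosh [4] proved *posterior ratio consistency* for this model: the largest ratio of the posterior probability of a wrong graph to that of the true graph tends to zero. After limiting the total number of edges, they also proved *strong selection consistency*: the posterior probability of the true graph tends to one. Their results require the smallest edge weight to be of larger order than $d(\log p/n)^{1/4}$, where $d$ is the maximal in-degree. Other priors on graphs are treated in [5]. Lee, Lee and Lin [12] reached the optimal order $\sqrt{\log p/n}$, using a data-dependent prior, a fractional likelihood and a cap on the in-degrees.

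These theorems locate the global mode, but the posterior is explored in practice by adding and deleting edges, and such a search can stop at any local mode. Yang, Wainwright and Jordan [17] excluded spurious local modes in regression, and Zhou and Chang [18] did so for DAGs. Both works truncate the model space and use swap moves, and [17] shows by example that mixing can be exponentially slow without truncation. The guarantees for unrestricted spaces in [2, 6] require a warm start.

In this paper we strengthen the main theorem of [4] to *posterior unimodality* on the whole space of $2^{\binom p2}$ graphs. Our results are as follows.

1. The ordinary DAG-Wishart posterior is strongly consistent at the optimal signal size, without truncation (Theorem 4.1).
2. Under one further condition on the hyperparameters, every wrong graph can be made much more probable by correcting a single edge (Theorem 4.2). The Gibbs sampler then converges from every graph in a logarithmic number of sweeps (Theorem 4.3).
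3. The further condition is sharp up to a constant (Theorem 4.4). It leads to a cube-root signal threshold for unimodality, with matching upper and lower bounds (Theorem 4.5). This threshold lies below the signal size assumed in [4].
4. A conjugate modification of the prior, with the same distribution on graphs, gives all the positive conclusions at the optimal signal size (Theorem 6.1).

Section 2 collects background, and Section 3 specifies the model and the sampler. The main results are stated in Section 4 and proved in Section 5. Section 6 treats the modified prior. Section 7 gives a detailed comparison with earlier work.

## 2. Preliminaries

### 2.1. Gaussian DAG models

All DAGs have vertex set $\{1,\dots,p\}$, $p\ge3$, with edges pointing from larger to smaller labels. There are $N=\binom p2$ possible edges. We write $pa_i(\mathscr D)\subseteq\{i+1,\dots,p\}$ for the parent set of $i$ in $\mathscr D$, and $\nu_i(\mathscr D)$ for its size, the in-degree.

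A precision matrix factors uniquely as $\Omega=LD^{-1}L^\top$, with $L$ unit lower triangular and $D$ positive diagonal. It belongs to the model of $\mathscr D$ if $L_{ji}=0$ for all $j>i$ outside $pa_i(\mathscr D)$. If $Y\sim\mathcal N_p(0,\Omega^{-1})$, then $L_{\cdot i}^\top Y$ has variance $D_{ii}$ and is independent of $Y_{i+1},\dots,Y_p$.

For a positive definite matrix $A$, put $\|v\|_A^2=v^\top Av$. For $i\notin S$, the Schur complement satisfies
$$
A_{i|S}=A_{ii}-A_{iS}A_{SS}^{-1}A_{Si}=\min\{\|v\|_A^2:\ v_i=1,\ \operatorname{supp}v\subseteq S\cup\{i\}\}.\tag{2.1}
$$
Inequalities between matrices refer to the positive semidefinite order.

### 2.2. DAG-Wishart distribution

Given $\mathscr D$, the DAG-Wishart distribution [3] with positive definite scale $U$ and shapes $\alpha_i$ has density proportional to
$$
\prod_{i=1}^p D_{ii}^{-\alpha_i/2}\exp\Big(-\frac{L_{\cdot i}^\top UL_{\cdot i}}{2D_{ii}}\Big)\tag{2.2}
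$$
in the free entries of $(D,L)$. If every $a_i=\alpha_i-\nu_i-2$ is positive, the integral of (2.2) is
$$
\prod_{i=1}^p\Gamma(a_i/2)\,2^{\alpha_i/2-1}\pi^{\nu_i/2}\det(U_{pa_i,pa_i})^{-1/2}\,U_{i|pa_i}^{-a_i/2}.\tag{2.3}
$$

## 3. Model specification

Let $X$ be the $n\times p$ data matrix, with columns $X_j$. We use the hierarchical model of [4]. Each possible edge is present independently with probability $q$. Given the graph, $(D,L)$ is DAG-Wishart. Given $(D,L)$, the rows of $X$ are independent $\mathcal N_p(0,(LD^{-1}L^\top)^{-1})$ vectors. The shape $\alpha_i$ may depend on the graph through $pa_i(\mathscr D)$. Put
$$
A=U+X^\top X,\qquad \lambda=\log\frac{1-q}{q},\qquad \ell=\log(np).
$$
Multiplying (2.2) by the likelihood replaces $(U,\alpha_i)$ by $(A,\alpha_i+n)$. Hence, by (2.3),
$$
\pi(\mathscr D\mid X)=\prod_{i=1}^p\pi_i(pa_i(\mathscr D)),\qquad \pi_i(S)\propto e^{H_i(S)},\qquad
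H_i(S)=-\frac n2\log A_{i|S}-\lambda|S|+g_i(S),\tag{3.1}
$$
where, with $a=a_i(S)$,
$$
g_i(S)=\log\frac{\Gamma((n+a)/2)}{\Gamma(n/2)\Gamma(a/2)}-\frac a2\log\frac{A_{i|S}}{U_{i|S}}-\frac12\log\frac{\det A_{SS}}{\det U_{SS}}.
$$

Two DAGs are *neighbors* if they differ in one edge. A DAG is a *local mode* if no neighbor has larger posterior probability.

In one step, the *Gibbs sampler* chooses one of the $N$ possible edges uniformly. It moves from $\mathscr D$ to the corresponding neighbor $\mathscr D'$ with probability $\pi(\mathscr D'\mid X)/\{\pi(\mathscr D\mid X)+\pi(\mathscr D'\mid X)\}$. A *sweep* consists of $N$ steps. We write $\mathrm{TV}_t(\mathscr D)$ for the total variation distance to the posterior after $t$ steps from $\mathscr D$. The *mixing time* of a chain is the first time at which this distance is at most $1/4$ for every initial graph.

## 4. Posterior unimodality: main results

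Under the true law $\bar P$, the rows of $X$ are independent $\mathcal N_p(0,\Sigma_0)$ vectors, with $\Sigma_0^{-1}=L_0D_0^{-1}L_0^\top$. Let $\mathscr D_0$ be the graph of nonzero off-diagonal entries of $L_0$. Let $s$ be the smallest absolute value of such an entry ($s=\infty$ if there is none), and let $d$ be the maximal in-degree of $\mathscr D_0$. We write $h(\mathscr D)$ for the number of edges in which $\mathscr D$ and $\mathscr D_0$ differ. All these objects may depend on $n$.

The assumptions involve a fixed $\delta\in(0,1]$ and a large constant $C_0$.

**Assumption 1.** The eigenvalues of $\Sigma_0$ lie in $[\epsilon_0,\epsilon_0^{-1}]$, where $1/n\le\epsilon_0\le1$.

In Theorem 4.1, $\epsilon_0$ may tend to zero, as in [4]. In Theorems 4.2–4.5 it is fixed.

**Assumption 2.** For some $\tau\in[1,n]$, we have $\delta\tau I\le U\le\delta^{-1}\tau I$. Moreover, $\delta\le a_i(S)\le\delta^{-1}$ for all $i$ and $S$.

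The scale matrices of [4] correspond to $\tau=1$. A larger $\tau$ shrinks the entries of $L$ more strongly.

**Assumption 3.** $\lambda\ge C_0\{\ell+\tau^2/(n\epsilon_0^2)\}$.

The two terms account for sampling noise and for shrinkage bias. For $\tau=1$ and fixed $\epsilon_0$, one can take $q$ to be a fixed negative power of $np$, without knowing $d$.

**Assumption 4.** $n\ge C_0(d+1)\lambda$ and $n\epsilon_0^2s^2\ge C_0\lambda$.

For the choice just described, this asks for $(d+1)\ell\lesssim n$ and $s\gtrsim\sqrt{\ell/n}$. When $p\ge n$, no method can improve the order of the latter condition [16].

**Assumption 5.** $\displaystyle\lambda\ge C_0\,\frac{n\ell}{\tau\log(en/\tau)}$.

This assumption is used only for parent sets with more than $n/\ell$ elements. It is not needed for our first result.

**Theorem 4.1 (Ratio and strong selection consistency).** *Suppose Assumptions 1–4 hold, with $C_0$ sufficiently large in terms of $\delta$. There is an event $\mathcal E$ with $\bar P(\mathcal E)\ge1-(np)^{-2}$ on which*
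$$
\frac{\pi(\mathscr D\mid X)}{\pi(\mathscr D_0\mid X)}\le e^{-3\lambda h(\mathscr D)/4}\quad\text{for every }\mathscr D,\qquad\text{and}\qquad \pi(\mathscr D_0\mid X)\ge1-e^{-\lambda/2}.
$$

By the Borel–Cantelli lemma, both kinds of consistency hold almost surely. The next theorem shows that the comparison with the true graph can be made one edge at a time.

**Theorem 4.2 (Posterior unimodality).** *Suppose Assumptions 1–5 hold, with $C_0$ sufficiently large in terms of $\delta$ and $\epsilon_0$. On $\mathcal E$, every $\mathscr D\ne\mathscr D_0$ has a neighbor $\mathscr D'$ such that*
$$
h(\mathscr D')=h(\mathscr D)-1,\qquad \pi(\mathscr D'\mid X)\ge e^{\lambda/2}\,\pi(\mathscr D\mid X).
$$
*In particular, $\mathscr D_0$ is the only local mode, and hill climbing from any graph ends at $\mathscr D_0$.*

**Theorem 4.3 (Convergence of the Gibbs sampler).** *Fix $\gamma\in(0,1)$. Suppose Assumptions 1–5 hold, with $C_0$ sufficiently large in terms of $\delta,\epsilon_0,\gamma$. There is $C_2=C_2(\delta,\epsilon_0,\gamma)$ such that, on $\mathcal E$, for every $\mathscr D\ne\mathscr D_0$,*
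$$
\begin{aligned}
\mathrm{TV}_t(\mathscr D)&\le n^{-1}&&\text{if }t\ge(1+\gamma)N\{\log h(\mathscr D)+C_2\log n\},\\
\mathrm{TV}_t(\mathscr D)&\ge1-n^{-1}-h(\mathscr D)^{-\gamma}&&\text{if }t\le(1-\gamma)(N-1)\log h(\mathscr D).
\end{aligned}
$$
*Assumption 5 may be omitted if all in-degrees of $\mathscr D$ are at most $n/(2\ell)$.*

The largest value of $h$ is $N$. For $p\ge n$, the mixing time is therefore of exact order $N\log N$. If $\log n=o(\log p)$ and the assumptions hold with $C_0\to\infty$, the sampler has cutoff at $N\log N$. This is the time needed merely to select every possible edge once.

We next show that Assumption 5 is sharp up to its constant, whatever the true covariance matrix.

**Theorem 4.4 (Necessity of Assumption 5).** *Fix $B>0$. There are $c_3,C_3>0$, depending only on $\delta,\epsilon_0,B$, with the following property. Suppose Assumptions 1 and 2 hold, $p\ge n^{C_3}$, $\log p=o(n)$, $(d+1)\lambda\le Bn$, and*
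$$
\frac32\log p\le\lambda\le c_3\,\frac{n\ell}{\tau\log(en/\tau)}.\tag{4.1}
$$
*Then, with $\bar P$-probability tending to one:*

*(a) some local mode has at least $n/\log p$ false edges;*

*(b) every Markov chain that preserves the posterior and deletes at most one edge per step has mixing time at least $e^{n/2}$.*

To express these results in terms of the signal size, assume $\log p=o(n)$ and define $r_n\in(0,1)$ by
$$
n\,r_n^3\log(e/r_n)=\ell,\qquad\text{so that}\qquad r_n\asymp\Big\{\frac{\ell}{n\log(n/\ell)}\Big\}^{1/3}.
$$
Fix $\epsilon_0\le1/3$. For $s_*>0$, let $\mathcal C(s_*)$ be the class of all true models that satisfy Assumption 1 and have $s\ge s_*$.

**Theorem 4.5 (Signal threshold for unimodality).** *There are $c_4,C_4,C_5>0$, depending only on $\delta$ and $\epsilon_0$, such that the following hold for shapes satisfying Assumption 2.*

*(a) Take $U=nr_nI$ and $\lambda=C_4nr_n^2$. If $s_*\ge C_5r_n$, then for large $n$ the conclusions of Theorems 4.1–4.3, with $\gamma=1/2$, hold throughout $\mathcal C(s_*)$.*

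*(b) Let $p\ge n^{C_5}$ and $s_*\le c_4r_n$. Take any deterministic $q\in(0,1)$ and $U=\tau I$ with $\tau\in[1,n]$. If*
$$
\inf_{\mathcal C(s_*)}\bar P\{\pi(\mathscr D_0\mid X)>1/2\}\to1,\tag{4.2}
$$
*then both conclusions of Theorem 4.4 hold along every sequence of models in $\mathcal C(s_*)$.*

**Remark 1.** The hypotheses of [4] give $\tau=1$ and $\lambda\sim nd(\log p/n)^{1/(2+\kappa)}$ for some $\kappa>0$. They also give $d^{2+\kappa}\sqrt{\log p/n}\to0$ and $\epsilon_0^{-8}=o(n)$. Hence $\lambda/\ell\to\infty$, $d\lambda=o(n)$ and $n\epsilon_0^2\to\infty$. Theorem 4.1 therefore contains Theorems 4.1–4.3 of [4], subject to two qualifications. First, we read their signal condition as $d\lambda=o(n\epsilon_0^2s^2)$, the form used in the proof of their Lemma 5.6. Second, we require $a_i$ to depend only on $pa_i$ and to stay away from zero. The usual choice $\alpha_i=\nu_i+b$, with $b>2$ fixed, has these properties.

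**Remark 2.** With $\tau=1$, the upper bound in (4.1) holds whenever $\lambda=o(n)$. Thus, for fixed $\epsilon_0$ and $p\ge n^{C_3}$, the hyperparameters of [4] give a posterior that is consistent but not unimodal. The larger scale in Theorem 4.5(a) is essential. The hyperparameters there depend on neither $d$ nor $s$.

## 5. Proof of Theorems 4.1–4.5

The letters $c,C$ denote positive constants that may change from line to line and never depend on $C_0$. In Section 5.1 they depend only on $\delta$. Afterwards they may also depend on $\epsilon_0$.

In Sections 5.1–5.3, put $K=n/\ell$ and $\lambda_*=\lambda/C_0$. Assumptions 3 and 4 give
$$
K\ge C_0^2(d+1),\qquad \tau\le n\epsilon_0,\qquad \ell+\tau^2/(n\epsilon_0^2)\le\lambda_*.
$$
In particular, $n$ is large when $C_0$ is large. A parent set $S$ is called *small* if $|S|\le K$, and *large* otherwise.

When a vertex $i$ is fixed, we drop it from the notation. Put $S_0=pa_i(\mathscr D_0)$, $\sigma^2=(D_0)_{ii}$, $v_0=(L_0)_{\cdot i}$ and $z=Xv_0/\sigma$. Then $z\sim\mathcal N_n(0,I)$ is independent of $X_{i+1},\dots,X_p$. Since $\sigma^2=v_0^\top\Sigma_0v_0$ is the conditional variance of variable $i$ given the later variables, we have $\epsilon_0\le\sigma^2\le\epsilon_0^{-1}$ and $\|v_0\|^2\le\sigma^2/\epsilon_0$.

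Let $R(S)=A_{i|S}$, and let $v_S$ be the minimizer in (2.1). Then $(Av_S)_j=0$ for $j\in S$, so $R(S)-R(S')=\|v_S-v_{S'}\|_A^2$ whenever $S\subseteq S'$. For a candidate $S$, write
$$
W=S\setminus S_0,\quad T=S_0\setminus S,\quad J=S\cup S_0,\quad
\Delta=\frac{R(S)-R(J)}{\sigma^2},\quad G(S)=\frac n2\log\frac{R(S)}{R(S_0)}.
$$
Thus $W$ consists of the false parents and $T$ of the missing ones.

### 5.1. Proof of Theorem 4.1

We use the following bound of Chen and Dongarra, as given in [10, Proposition A.3]. If $Z$ is an $n\times k$ standard Gaussian matrix with $2\le k\le n$, then for $t>0$ its smallest singular value is at most $1/t$ with probability at most $[e\sqrt n/\{(n-k+1)t\}]^{n-k+1}$. Taking $t=2e^{1+x}/\sqrt n$ gives
$$
P\Big\{\operatorname{eig}_{\min}(Z^\top Z)\le\frac n{30}e^{-2x}\Big\}\le e^{-nx/2},\qquad x\ge0,\quad 1\le k\le n/2.\tag{5.1}
$$
The case $k=1$ follows from $k=2$.

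Let $\bar X$ be the matrix $X$ stacked on top of $U^{1/2}$, so that $\bar X^\top\bar X=A$. Let $P_S$ be the projection onto the columns of $\bar X$ indexed by $S$. For each vertex $i$, consider the projections
$$
P_{S_0\cup W}-P_{S_0}\quad(\emptyset\ne W\subseteq\{i+1,\dots,p\}\setminus S_0),\qquad P_{S_0}-P_{S_0\setminus\{j\}}\quad(j\in S_0).\tag{5.2}
$$

**Lemma 5.1.** *On an event $\mathcal E$ of probability at least $1-(np)^{-2}$, the following hold.*

*(a) For every vertex $i$, $\|X_i\|^2\le2n/\epsilon_0$ and $\|z\|^2\le2n$.*

*(b) For every $k\ge1$ and every $v$ with at most $k$ nonzero entries,*
$$
\|v\|_A^2\ge cn\,e^{-16k\ell/n}\,v^\top\Sigma_0v.\tag{5.3}
$$

*(c) For every vertex and every projection $\Pi$ in (5.2), $\|\Pi(z,0)\|^2\le24\,\ell\operatorname{rank}\Pi$.*

*Proof.* By the chi-square Chernoff bound, (a) fails with probability at most $2pe^{-n/7}$.

For (b) with $k\le n/2$, whiten each set of $k$ columns and apply (5.1) with $x=8k\ell/n$. The total failure probability is at most $\sum_{k\ge1}p^ke^{-4k\ell}\le2e^{-3\ell}$. For $k>n/2$, (5.3) is deterministic, because $A\ge\delta I\ge(\delta/n)\Sigma_0$.

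Each $\Pi$ in (c) is independent of $z$. If it has rank $w$, then $\|\Pi(z,0)\|^2$ is stochastically at most $\chi_w^2$, which exceeds $24w\ell$ with probability at most $2^{w/2}e^{-6w\ell}$. Over all vertices there are at most $p^{w+1}$ projections of rank $w$. Hence (c) fails with probability at most $2e^{-3\ell}$. Since $n\ge C_0^2\ell$, the three failure probabilities sum to at most $e^{-2\ell}$. ∎

Until the end of Section 5.3 we work on $\mathcal E$. By (a) and Assumption 2, $1\le A_{j|S}/U_{j|S}\le Cn^2$ for $j\notin S$. Adding $j$ to $S$ multiplies $\det A_{SS}/\det U_{SS}$ by this ratio. The first two terms of $g$ are uniformly $O(\log n)$. Therefore
$$
|g(S\cup\{j\})-g(S)|\le C\log n\qquad\text{for all }S,j.\tag{5.4}
$$

**Lemma 5.2.** *We have $|(v_{S_0})_j|\ge s/2$ for $j\in S_0$. If $S$ is small, then*
$$
cn\sigma^2\le R(J)\le R(S_0)\le Cn\sigma^2,\qquad R(S_0)-R(J)\le C\sigma^2\lambda_*|W|,\tag{5.5}
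$$
$$
C_0\lambda|T|\le4n\epsilon_0^2\|v_S-v_{S_0}\|^2\le C(\Delta+\lambda_*|W|).\tag{5.6}
$$

*Proof.* The set $J\cup\{i\}$ has at most $2K$ elements. For vectors supported on it, (5.3) gives $\|v\|_A^2\ge cn\,v^\top\Sigma_0v\ge cn\epsilon_0\|v\|^2$. Since $v_J^\top\Sigma_0v_J\ge\sigma^2$, we obtain $R(J)\ge cn\sigma^2$. Also,
$$
R(S_0)\le\|v_0\|_A^2\le2n\sigma^2+\tau\sigma^2/(\delta\epsilon_0)\le Cn\sigma^2.
$$

Now $\bar Xv_0=(\sigma z,0)+(0,U^{1/2}v_0)$, and
$$
\|P_J(0,U^{1/2}v_0)\|^2=(Uv_0)_J^\top A_{JJ}^{-1}(Uv_0)_J\le C\sigma^2\tau^2/(n\epsilon_0^2).
$$
Together with Lemma 5.1(c), this shows that every $\Pi\le P_J$ in (5.2) satisfies
$$
\|\Pi\bar Xv_0\|^2\le C\sigma^2\lambda_*\operatorname{rank}\Pi.
$$
For $\Pi=P_J-P_{S_0}$, the left side is $R(S_0)-R(J)$. This proves (5.5).

For $\Pi=P_{S_0}-P_{S_0\setminus\{j\}}$, we have $\Pi\bar Xv_{S_0}=0$, so the left side equals $(v_0-v_{S_0})_j^2A_{j|S_0\setminus\{j\}}$. Since $A_{j|S_0\setminus\{j\}}\ge cn\epsilon_0$, we get $(v_0-v_{S_0})_j^2\le C\lambda_*/(n\epsilon_0^2)\le s^2/4$. This proves the first assertion. It also gives $\|v_S-v_{S_0}\|^2\ge s^2|T|/4$ when $T\neq\emptyset$, and hence the first inequality in (5.6). The second follows from (5.5), $\sigma^2\le\epsilon_0^{-1}$ and
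$$
cn\epsilon_0\|v_S-v_{S_0}\|^2\le2\|v_S-v_J\|_A^2+2\|v_{S_0}-v_J\|_A^2=2\sigma^2\Delta+2\{R(S_0)-R(J)\}.\qquad∎
$$

**Lemma 5.3.** *For every parent set $S$, $G(S)\ge4\lambda|T|-\lambda|W|/8$.*

*Proof.* Write $G(S)=\frac n2\log\{1+\sigma^2\Delta/R(J)\}-\frac n2\log\{R(S_0)/R(J)\}$. If $S$ is small, (5.5) gives
$$
c\min(n,\Delta)-C\lambda_*|W|\le G(S)\le C\Delta.\tag{5.7}
$$
By (5.6) and Assumption 4, $\min(n,\Delta)\ge cC_0\lambda|T|-\lambda_*|W|$. The claim follows for large $C_0$.

If $S$ is large and $k=|S|$, then $n\le k\ell$. By (5.3) and $R(S_0)\le Cn\sigma^2$,
$$
G(S)\ge-Cn-8(k+1)\ell\ge-Ck\ell.\tag{5.8}
$$
Here $|T|\le k/C_0^2$ and $|W|\ge k/2$. Thus $4\lambda|T|-\lambda|W|/8\le-\lambda k/32\le-C_0k\ell/32$, and the claim follows again. ∎

By (3.1), (5.4) and Lemma 5.3,
$$
H(S)-H(S_0)\le-G(S)-\lambda(|W|-|T|)+\tfrac18\lambda(|W|+|T|)\le-\tfrac34\lambda|S\triangle S_0|.\tag{5.9}
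$$
Summing over the vertices gives the ratio bound. Summing that bound over all wrong graphs gives
$$
1-\pi(\mathscr D_0\mid X)\le(1+e^{-3\lambda/4})^N-1\le e^{-\lambda/2}.\qquad∎
$$

### 5.2. Proof of Theorem 4.2

Now $\epsilon_0$ is fixed, so $A_{jj}\le Cn$, $R(S)\le Cn$, $\Delta\le Cn$ and $G(S)\le Cn$. For $\eta\in(0,1/2]$, define
$$
V(S)=(1+\eta)G(S)+\lambda(|S|-|S_0|).
$$
The extra weight $\eta$ will ensure that any addition the sampler is likely to accept decreases $V$. We have $V(S_0)=0$ and, by Lemma 5.3,
$$
\tfrac12\lambda|S\triangle S_0|\le V(S)\le Cn+\lambda|W|.\tag{5.10}
$$

For $j>i$, put $u_j=G(S\setminus\{j\})-G(S\cup\{j\})$. Adding $j$ changes $V$ by $\lambda-(1+\eta)u_j$, and changes $H$ by $u_j-\lambda$ up to the error (5.4). Deleting $j$ gives the opposite changes.

Call $j$ *correcting* if $j\in T$ and $u_j\ge2\lambda$, or if $j\in W$ and $u_j\le\lambda/4$. Flipping a correcting index brings $S$ closer to $S_0$, decreases $V$, and increases $H$ by at least $\lambda/2$. Let
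$$
M(S)=\sum_{j\text{ correcting}}\{V(S)-V(S\triangle\{j\})\}.
$$
Comparing term by term, with $u_j^+=\max(u_j,0)$, we find
$$
M(S)\ge\sum_{j\in T}(u_j/2-\lambda),\qquad M(S)\ge\sum_{j\in W}(\lambda-4u_j^+).\tag{5.11}
$$

**Lemma 5.4.** *There are $c_1,C_1>0$, depending only on $\delta$ and $\epsilon_0$, such that the following hold when $C_0$ is sufficiently large in terms of $\delta,\epsilon_0,\eta$.*

*(a) If $S$ is small, then $M(S)\ge c_1V(S)$.*

*(b) If $S$ is large and Assumption 5 holds, then $M(S)\ge(1-\eta)V(S)$.*

*(c) For every $S$, at most $C_1V(S)/\lambda$ indices $j\in S$ have $u_j\le2\lambda$.*

*Proof.* For $j\in S$, set the $j$th entry of $v_S$ to zero. Since $(Av_S)_j=0$, this gives $R(S\setminus\{j\})\le R(S)+A_{jj}(v_S)_j^2$. Therefore
$$
u_j^+\le Cn^2(v_S)_j^2/R(S),\qquad j\in S.\tag{5.12}
$$

(a) For additions we use the submodularity-ratio argument of Das and Kempe [7]. Put $\xi=Av_S$. Since $Av_J$ vanishes on $J$ and $\xi$ vanishes on $S$,
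$$
\sigma^2\Delta=\|v_S-v_J\|_A^2=\sum_{j\in T}(v_S-v_J)_j\xi_j\le C\sqrt{\Delta/n}\,\|\xi_T\|.
$$
Thus $\|\xi_T\|^2\ge cn\Delta$. For $j\in T$, optimizing only the $j$th coordinate gives $R(S)-R(S\cup\{j\})\ge\xi_j^2/A_{jj}$. Hence $u_j\ge c\xi_j^2/n$, and $\sum_{j\in T}u_j\ge c\Delta$.

For deletions, (5.12), (5.5) and (5.6) give
$$
\sum_{j\in W}u_j^+\le Cn\|v_S-v_{S_0}\|^2\le C(\Delta+\lambda_*|W|).
$$
The two inequalities in (5.11) now yield
$$
c\Delta\le M(S)+\lambda|T|,\qquad \lambda|W|\le2M(S)+C\Delta.
$$
By the second of these and (5.6), $\lambda|T|\le C\{\Delta+M(S)\}/C_0$. For large $C_0$, the first then gives $\Delta\le CM(S)$. Finally, (5.7) implies $V(S)\le C\Delta+\lambda|W|\le CM(S)$.

(b) Let $k=|S|>K$ and $y=\min\{n/\tau,\,e^{32k\ell/n}\}\ge1$. By $A\ge\delta\tau I$ and (5.3), $R(S)\ge c(n/y)\|v_S\|^2$. Thus (5.12) gives $\sum_{j\in S}u_j^+\le Cny$.

We have $\log(ey)\le33k\ell/n$, and $y/\log(ey)$ is increasing on $[1,\infty)$. Consequently, by Assumption 5,
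$$
\sum_{j\in S}u_j^+\le Ck\ell\,\frac{y}{\log(ey)}\le Ck\ell\,\frac{n/\tau}{\log(en/\tau)}\le Ck\lambda_*.\tag{5.13}
$$
Since $k\le2|W|$, (5.11) gives $M(S)\ge(1-C/C_0)\lambda|W|$. Since $n\le k\lambda_*$, (5.10) gives $V(S)\le(1+C/C_0)\lambda|W|$. This proves (b).

(c) If $S$ is large, then $|S|\le2|W|\le4V(S)/\lambda$. If $S$ is small, we still have $|W|\le2V(S)/\lambda$, so it suffices to count the indices $j\in S\cap S_0$ with $u_j\le2\lambda$. For such an index,
$$
cn(v_S)_j^2\le\|v_{S\setminus\{j\}}-v_S\|_A^2=R(S\setminus\{j\})(1-e^{-2u_j/n})\le C\lambda.
$$
Assumption 4 gives $|(v_S)_j|\le s/4$, so $|(v_S-v_{S_0})_j|\ge s/4$ by Lemma 5.2. By (5.6), there are at most $C(\Delta+\lambda|W|)/\lambda$ such indices. Finally, $(1+\eta)G(S)\le V(S)+\lambda|T|\le3V(S)$. Hence (5.7) and (5.10) give $\Delta+\lambda|W|\le CV(S)$. ∎

To prove Theorem 4.2, take $\eta=1/2$ and a vertex whose parent set $S$ in $\mathscr D$ differs from $S_0$. Then $V(S)>0$ by (5.10), so $M(S)>0$ by Lemma 5.4. A correcting index therefore exists, and flipping it gives $\mathscr D'$. ∎

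### 5.3. Proof of Theorem 4.3

Choose an integer $\omega\ge1$ with $e^{-\omega c_1}\le\gamma/8$. Then choose $\eta\le\gamma/8$ with $e^{2\omega C_1\eta}-1\le\gamma/8$. Take $C_0$ so large that Lemma 5.4 applies and the bound in (5.4) is at most $\eta\lambda/4$. Define
$$
f(S)=V(S)\min\{V(S),n^2\}^{\omega-1},\qquad \Phi(\mathscr D)=\sum_{i=1}^pf_i(pa_i(\mathscr D)).
$$
By (5.10), $1\le\Phi(\mathscr D)\le n^{2\omega}h(\mathscr D)$ for $\mathscr D\ne\mathscr D_0$. Also, $V(S)\le n^2$ for small $S$.

Call a flip *rare* if it decreases $H$ by at least $\eta\lambda/4$. In any step, the sampler makes a rare flip with probability at most $e^{-\eta\lambda/4}$. By (5.9), all flips from $S_0$ are rare. We now bound the effect of the other flips at a set $S\ne S_0$, supposing that $S$ is small or that Assumption 5 holds.

*Flips that increase $V$.* An addition that is not rare has $u_j>(1-\eta/2)\lambda$, so it decreases $V$. A deletion that is not rare has $u_j<(1+\eta/2)\lambda$, so it increases $V$ by at most $2\eta\lambda$. By Lemma 5.4(c), the relative increases $y_j$ of $V$ sum to at most $2C_1\eta$. The relative increases of $f$ therefore sum to at most
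$$
\sum_j\{(1+y_j)^\omega-1\}\le e^{\omega\sum_jy_j}-1\le\gamma/8.
$$

*Correcting flips.* Let $x_j\in[0,1]$ be the relative decreases of $V$. If $S$ is small, Lemma 5.4(a) shows that the relative decreases of $f$ sum to
$$
\sum_j\{1-(1-x_j)^\omega\}\ge1-e^{-\omega\sum_jx_j}\ge1-\gamma/8.
$$
If $S$ is large, Lemma 5.4(b) shows that they sum to at least $\sum_jx_j\ge1-\gamma/8$. Each correcting flip, when selected, is accepted with probability at least $1-e^{-\lambda/2}\ge1-\gamma/8$.

Let $\mathscr D^{(t)}$ denote the chain started at $\mathscr D$, and let $\zeta$ be the time of its first rare flip. When Assumption 5 is omitted, let $\zeta$ be the earlier of this time and the first time some parent set is large. Since $(1-\gamma/8)^2-\gamma/8\ge1/(1+\gamma)$ and $\Phi\ge0$,
$$
E\big[\Phi(\mathscr D^{(t+1)})1_{\{\zeta>t+1\}}\big]\le\Big(1-\frac1{(1+\gamma)N}\Big)E\big[\Phi(\mathscr D^{(t)})1_{\{\zeta>t\}}\big].
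$$
At $t_0=\lceil(1+\gamma)N\{\log h(\mathscr D)+(2\omega+2)\log n\}\rceil\le e^{3\ell}$, Markov's inequality gives
$$
P(\mathscr D^{(t_0)}\ne\mathscr D_0,\ \zeta>t_0)\le n^{-2}.
$$

To bound $\zeta$ when Assumption 5 is omitted, put $k=\lfloor K\rfloor+1$. The parent set of vertex $i$ is itself a Markov chain with stationary law $\pi_i$, started at some $S$ with $|S|\le k/2$. At any time it equals $S'$ with probability at most $\pi_i(S')/\pi_i(S)$. If $|S'|=k$, then (5.4), (5.8) and $G(S)\le Cn$ give $H(S')-H(S)\le Ck\ell-\lambda k/2$. Summing over at most $p^k$ sets, the probability of having size $k$ at a given time is at most $e^{-\lambda/4}$.

In either case, therefore,
$$
P(\zeta\le t_0)\le t_0(e^{-\eta\lambda/4}+pe^{-\lambda/4})\le n^{-2}.
$$
With Theorem 4.1, this yields $\mathrm{TV}_{t_0}(\mathscr D)\le3n^{-2}\le n^{-1}$. The distance is nonincreasing in $t$, which proves the upper bound.

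For the lower bound, count the initially wrong edge indicators that have not been selected by time $t$. For $t\le(1-\gamma)(N-1)\log h(\mathscr D)$, this count has mean $h(\mathscr D)(1-1/N)^t\ge h(\mathscr D)^\gamma$. Its summands are negatively correlated, so its variance is at most its mean. Chebyshev's inequality gives $P(\mathscr D^{(t)}=\mathscr D_0)\le h(\mathscr D)^{-\gamma}$, whereas $\pi(\mathscr D_0\mid X)\ge1-n^{-1}$. ∎

### 5.4. Proof of Theorem 4.4

We work at vertex $1$, take $n$ large, and let constants depend also on $B$. The event in Lemma 5.1(a) has probability tending to one because $\log p=o(n)$. On it, (5.4) holds. Choose $C_3\ge36$ so large that the bound in (5.4) is at most $\frac14\log p$.

We will choose a large constant $B_1$, then a large constant $B_2$, and finally a small $c_3$. Put
$$
\rho=\frac\tau n,\qquad k=\Big\lceil\frac{8n\log(1/\rho)}{\log p}\Big\rceil,\qquad m=\lceil B_2k\rho\rceil.
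$$
Since $\ell\le2\log p$, (4.1) gives $1/n\le\rho\le2c_3$ and $\lambda k\rho\le18c_3n$. Also $k\to\infty$ and $k\le n/4$. For small $c_3$, it follows that
$$
m\le k/2,\qquad \lambda(d+m)\le(B+1)n.\tag{5.14}
$$

The next lemma finds false parents that fit the data very well and cannot be replaced cheaply. We first plant such parents, and then show that planting barely changes the law of the data. This transfer device is used for random constraint problems in [1]. The second moment calculation is of the kind used for sparse regression in [14].

**Lemma 5.5.** *For every $B_1$ there is $B_2$ with the following property. With $\bar P$-probability tending to one, there is a set $F\subseteq\{2,\dots,p\}\setminus S_0$ of size $k$ such that $S^*=S_0\cup F$ satisfies*
$$
R(S^*)\le C\tau,\qquad R(S)\ge e^{B_1}\tau\quad\text{whenever }|F\setminus S|=m\text{ and }|S\setminus S^*|\le B_1n/\lambda.\tag{5.15}
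$$
*The constant $C$ does not depend on $B_1$ or $B_2$.*

*Proof.* The squared entries in a row of the true correlation matrix sum to at most $\epsilon_0^{-4}$. Each row therefore has at most $n^8\epsilon_0^{-4}$ entries larger than $n^{-4}$ in absolute value. Greedy selection gives $k\lceil\sqrt p\rceil$ indices outside $S_0\cup\{1\}$ whose pairwise correlations are at most $n^{-4}$ in absolute value. Split them into $k$ equal blocks. Let $F$ contain one uniformly chosen index from each block, independently.

Define $b_F\in\mathbb R^p$ to vanish outside $F$ and to have positive entries proportional to $(\Sigma_0)_{jj}^{-1/2}$ on $F$, normalized by $b_F^\top\Sigma_0b_F=1-\rho$. The sum of the standardized variables in $F$ has variance in $[k(1-n^{-3}),k(1+n^{-3})]$. Hence $(b_F)_j^2\ge c/k$ on $F$, and $\|b_F\|\le C$. For two such sets, with $x=|F\cap F'|/k$,
$$
1-b_F^\top\Sigma_0b_{F'}\ge1-(1-\rho)x-3n^{-3}\ge\rho^x(1-3n^{-2}).\tag{5.16}
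$$
The last step uses $1-x+x\rho\ge\rho^x\ge1/n$.

Let $Q_F$ be the law under which $X_2,\dots,X_p$ have their true distribution, but
$$
Xv_0/\sigma=Xb_F+\sqrt\rho\,z',
$$
with $z'$ an independent standard Gaussian vector. Let $Q$ be the average of the laws $Q_F$.

For one observation $Y$, Mehler's formula writes the likelihood ratio as
$$
\sum_{r\ge0}(1-\rho)^{r/2}\,\mathsf h_r(v_0^\top Y/\sigma)\,\mathsf h_r\big(b_F^\top Y/\sqrt{1-\rho}\big),
$$
where $\mathsf h_r$ are the orthonormal Hermite polynomials. The two arguments are independent standard normal variables under $\bar P$. Thus the ratios for $F$ and $F'$ have inner product $\sum_{r\ge0}(b_F^\top\Sigma_0b_{F'})^r$.

For independent $F,F'$, the overlap is binomial with parameters $k$ and $1/\lceil\sqrt p\rceil$. Also $\rho^{-n/k}\le p^{1/8}$. By (5.16),
$$
E_{\bar P}\Big(\frac{dQ}{d\bar P}\Big)^2=E_{F,F'}(1-b_F^\top\Sigma_0b_{F'})^{-n}\le(1-3n^{-2})^{-n}(1+p^{-3/8})^k\to1.
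$$
The total variation distance between $Q$ and $\bar P$ therefore tends to zero. It suffices to show that (5.15) has $Q_F$-probability tending to one, uniformly in $F$.

Under $Q_F$, the vector $v^*=v_0-\sigma b_F$ satisfies $Xv^*=\sigma\sqrt\rho\,z'$ and $\|v^*\|\le C$. On the event $\|z'\|^2\le2n$, this gives $R(S^*)\le\|v^*\|_A^2\le C\tau$.

There are at most $p^{B_1n/\lambda}\le e^{B_1n}$ sets $S\cup S^*$ with $|S\setminus S^*|\le B_1n/\lambda$. Each has at most $d+k+B_1n/\lambda\le n/2$ elements. Apply (5.1) with $x=2B_1+2$. With probability at least $1-e^{-n}$, we have $\|Xv\|^2\ge c'n\|v\|^2$ for every $v$ supported on one of these sets, where $c'>0$ depends only on $B_1$ and $\epsilon_0$.

For $S$ as in (5.15), the vector $v_S-v^*$ is supported on $S\cup S^*$ and equals $\sigma b_F$ on $F\setminus S$. Its squared norm is at least $cm/k\ge cB_2\rho$. Hence
$$
\sqrt{R(S)}\ge\|X(v_S-v^*)\|-\|Xv^*\|\ge\big(\sqrt{cc'B_2}-C\big)\sqrt\tau.
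$$
A sufficiently large $B_2$ gives (5.15). ∎

Fix such an $F$, and put
$$
\mathcal B=\{S:|F\setminus S|<m\},\qquad \partial\mathcal B=\{S:|F\setminus S|=m\}.
$$
If $S\in\partial\mathcal B$ and $w=|S\setminus S^*|$, then $|S^*\setminus S|\le d+m$. By (3.1), (5.4), (5.14) and (5.15),
$$
\frac{\pi_1(S)}{\pi_1(S^*)}\le e^{Cn}\Big(\frac{\tau}{R(S)}\Big)^{n/2}e^{-\lambda w}p^{w/4}.
$$
There are at most $2^np^w$ such sets for each $w$, and $p^{5/4}\le e^{5\lambda/6}$. Use (5.15) when $w\le B_1n/\lambda$, and $R(S)\ge\delta\tau$ otherwise. For large $B_1$, this gives
$$
\frac{\pi_1(\partial\mathcal B)}{\pi_1(S^*)}\le e^{Cn}\big(e^{-B_1n/2}+e^{-B_1n/6}\big)\le e^{-n}.\tag{5.17}
$$

Choose $pa_1$ to maximize $\pi_1$ on $\mathcal B$, and choose every other parent set to maximize its own factor. All neighbors of $pa_1$ lie in $\mathcal B\cup\partial\mathcal B$, so (5.17) shows that the resulting DAG is a local mode. It has at least $k/2\ge n/\log p$ false edges. This proves (a).

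For (b), compare the sets in $\mathcal B$ with the empty set. Since $R(\emptyset)\le Cn$, $R(S)\ge\delta\tau$ and $p^{-k/8}\le\rho^n$,
$$
\pi_1(\mathcal B)\le(C/\rho)^{n/2}\sum_{w\ge k/2}p^{-w/4}\le2(C\rho)^{n/2}\to0
$$
for small $c_3$.

Start the chain from the posterior conditioned on $pa_1=S^*$. By invariance, its law at every time is at most $\pi(\cdot\mid X)/\pi_1(S^*)$. To leave $\mathcal B$, the parent set must visit $\partial\mathcal B$. By (5.17), this happens within $e^{n/2}$ steps with probability at most $e^{-n/2}$. Until that time, the distance to the posterior is $1-o(1)$. By convexity, the same lower bound holds for the worst initial graph. ∎

### 5.5. Proof of Theorem 4.5

Every column of $L_0$ has squared norm at most $\epsilon_0^{-2}$. Thus, throughout $\mathcal C(s_*)$,
$$
d\le\epsilon_0^{-2}s_*^{-2}.\tag{5.18}
$$

(a) For $\tau=nr_n$, the definition of $r_n$ gives
$$
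\frac{\tau^2}{n}=\frac{n\ell}{\tau\log(en/\tau)}=nr_n^2\ge\ell.
$$
Hence $\tau\in[1,n]$, and Assumptions 3 and 5 hold with $C_4=2C_0/\epsilon_0^2$. Since $r_n\to0$, (5.18) gives Assumption 4 when $C_5$ and $n$ are large.

(b) We apply (4.2) to three members of $\mathcal C(s_*)$. For each, with probability tending to one, the true graph has posterior probability above $1/2$, (5.4) holds, and the leading $3\times3$ block of $X^\top X/n$ is entrywise within $\sqrt{\log n/n}$ of that of $\Sigma_0$. Any inequality between the hyperparameters deduced on this event must hold for all large $n$. Put $\rho=\tau/n$.

*No edges.* Let $\Sigma_0=I$. Adding a parent cannot increase $R$. Each of the $N$ one-edge graphs therefore has posterior ratio at least $e^{-\lambda-C\log n}$ to the empty graph. These ratios sum to less than one, so $\lambda\ge\log N-C\log n$. For large $C_5$, we get $\lambda\ge\frac32\log p$, and the terms $C\log n$ below are at most $\lambda/2$.

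*One weak edge.* Let $\Sigma_0$ differ from $I$ only in $(\Sigma_0)_{12}=(\Sigma_0)_{21}=s_*$. Since $H_1(\{2\})\ge H_1(\emptyset)$,
$$
\lambda-C\log n\le-\frac n2\log\Big(1-\frac{A_{12}^2}{A_{11}A_{22}}\Big)\le C(ns_*^2+\log n).
$$
Hence $\lambda\le Cns_*^2$.

*A path with two edges.* Let $(\Sigma_0)_{jk}=2^{-|j-k|}$ for $j,k\le3$, with all other entries as in $I$. The eigenvalues lie in $[1/3,3]$. The true graph is $3\to2\to1$, with weights of absolute value $1/2$. We have
$$
\frac1n\Big(A_{13}-\frac{A_{12}A_{23}}{A_{22}}\Big)=\frac{\rho}{4(1+\rho)}+O\Big(\sqrt{\frac{\log n}{n}}\Big),
$$
and $A_{1|\{2\}}-A_{1|\{2,3\}}=(A_{13}-A_{12}A_{23}/A_{22})^2/A_{3|\{2\}}$. Since $H_1(\{2\})\ge H_1(\{2,3\})$,
$$
cn\rho^2-C\log n\le\frac n2\log\frac{A_{1|\{2\}}}{A_{1|\{2,3\}}}\le\lambda+C\log n.
$$
Hence $n\rho^2\le C\lambda$, and so $\rho\le Cs_*$.

By (5.18) and $\lambda\le Cns_*^2$, we have $(d+1)\lambda\le Bn$ throughout the class, for some $B=B(\delta,\epsilon_0)$. Moreover,
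$$
\lambda\rho\log(e/\rho)\le Cns_*^3\log(e/s_*)\le Cc_4^3\log(e/c_4)\,\ell\le c_3\ell
$$
when $c_4$ is small. This is the upper bound in (4.1). Taking $C_5\ge C_3$, we may apply Theorem 4.4. ∎

## 6. Results for priors with degree-dependent scale

The cube-root threshold arises because one scale has two tasks. It must be large enough to prevent overfitting by large parent sets, yet small enough to avoid bias near the true parent set. Since the density (2.2) factors over the vertices, these tasks can be separated. Put
$$
\theta(k)=(n/\tau)^{\min\{1,\,(k\ell/n-2)^+\}},
$$
and replace $U$ by $\theta(\nu_i)U$ in the $i$th factor of (2.2).

The resulting prior is proper, conjugate and free of the data. The edge indicators remain independent with probability $q$. On graphs with in-degrees at most $2n/\ell$, it is the original DAG-Wishart prior.

**Theorem 6.1 (Unimodality at the optimal signal size).** *For this prior, Theorems 4.1–4.3 hold under Assumptions 1–4 alone, for all DAGs and all initial graphs.*

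*In particular, fix $\epsilon_0$ and take $U=I$ and $\lambda=C\ell$ with $C$ large. If $s\ge C'\sqrt{\ell/n}$ and $n\ge C'\ell$, with $C'$ sufficiently large, then with probability at least $1-(np)^{-2}$ the true graph is the only local mode and the Gibbs sampler mixes in $O(\ell)$ sweeps.*

*Proof.* For a set of size $k$, formula (3.1) holds with $\theta(k)U$ and $A^{(k)}=\theta(k)U+X^\top X$ in place of $U$ and $A$. Define $R,v_S,G,V$ and $u_j$ accordingly, and keep the event $\mathcal E$. Nothing changes for sets of size at most $2K$. These include every small set, its neighbors, and its union with $S_0$. The numbers $u_j$ may now be negative for larger sets, which (5.11) and Section 5.3 allow. It remains to check the three facts about larger sets used in Sections 5.1–5.3.

First, $A^{(k)}\ge A$, so (5.8) and Lemma 5.3 remain valid. For fixed $\epsilon_0$ we have $A^{(k)}_{jj}\le Cn$, so $G\le Cn$ as before.

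Second, (5.4) remains valid. Adding an index at a fixed scale changes $g$ by at most $C\log n$, because $\theta(k)\tau\in[1,n]$. Passing from $\theta(k)$ to $\theta(k+1)$ changes the scale only when $k<3K$, and then by a factor at most $n^{1/K}$. Each log-determinant in $g$ therefore changes by at most $(k+1)K^{-1}\log n\le4\log n$. The other terms of $g$ are $O(\log n)$.

Third, let $|S|=k>K$. Since $A^{(k-1)}\le A^{(k)}$, we still have $R(S\setminus\{j\})\le R(S)+A^{(k)}_{jj}(v_S)_j^2$, and hence (5.12). Moreover, $R(S)\ge cn\|v_S\|^2$. This follows from (5.3) when $k\le3K$, and from $\theta(k)U\ge\delta nI$ when $k>3K$. Thus
$$
\sum_{j\in S}u_j^+\le Cn\le Ck\ell\le Ck\lambda_*.
$$
This is the conclusion of (5.13), the only step at which Assumption 5 was needed.

The final statement follows by checking Assumptions 3 and 4 with the help of (5.18). ∎

## 7. Discussion: Comparison with earlier results

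### 7.1. Comparison: Selection consistency

For fixed $\epsilon_0$, the signal and sparsity orders in Theorem 4.1 are those of Lee, Lee and Lin [12, Theorem 3.1]. Theorem 4.1 obtains them for the ordinary posterior of [4], without a data-dependent prior, tempering or a degree cap. For a single regression with a $g$-prior, consistency without truncation appears in [17, Theorem 1]. None of these consistency results excludes spurious local modes. Theorems 4.4 and 4.5 show that unimodality is a strictly stronger property.

### 7.2. Comparison: Local modes

Spurious local optima are excluded among sparse models in [8, 17, 18]. Theorems 4.2 and 6.1 cover all graphs, including those in which a vertex has far more than $n$ parents, and they use no swap moves.

That overfitted models can trap a sampler was observed in [17]. Theorem 4.4 determines, up to a constant, the combination of shrinkage and edge penalty at which this ceases to happen. A ridge term is also known to help convex relaxations of subset selection [13]. Here it is supplied by the scale matrix, and its balance against shrinkage bias gives the threshold $r_n$.

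### 7.3. Comparison: Convergence of local samplers

The bound in [17] is $O(ps_0^2(n+s_0)\log p)$ steps for one regression truncated at size $s_0$. The random walk bounds in [6, 18] multiply the neighborhood size by the negative log posterior probability of the initial or least likely state. That factor can be of order $n$ even for one vertex. Theorem 4.3 needs $O(\log(np))$ sweeps, holds from every initial graph, and has a matching lower bound when $p\ge n$.

Drift conditions were used for informed samplers in [6, 19]. The logarithmic bound here comes from summing the gains of all correcting moves in Lemma 5.4. The algorithms of [11] address a different question: sampling a spike-and-slab regression posterior by a special-purpose method, without a minimum signal condition.

Our constants are not optimized, and the ordering is assumed known throughout. The converse in Theorem 4.5 concerns scales $\tau I$ with $1\le\tau\le n$ and requires $p\ge n^{C_5}$. It describes this family of posteriors and, as Theorem 6.1 shows, is not a barrier for graph selection in general.
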